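\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mPi}{\mathbf{\Pi}}
\DeclareMathOperator{\vect}{vec}

\title{\bf A Short Convergence Proof for the Power Method in Tensor Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor canonical correlation analysis looks for two rank-one tensors along which two sets of tensor data are most correlated. The main convergence theorem of Chen, Kolar and Tsay states that their higher-order power method for this problem satisfies three descent conditions and converges to a stationary point, at a rate governed by a {\L}ojasiewicz exponent. We give a short proof under a weaker hypothesis. Each update is a normalized orthogonal projection in sample space, so its gain in correlation is given by an exact identity. This identity replaces the separate estimates for factors, scales and multipliers in the original argument. The only result we quote is the {\L}ojasiewicz inequality, which defines the exponent in the statement. The original paper uses two conventions for one multiplier, and we treat both. Under one, every assertion of the theorem holds. Under the other, all hold except the primary descent condition, for which we give a counterexample and a corrected form.
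\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) summarizes the dependence between two sets of variables by a pair of maximally correlated linear combinations \citep{Hotelling}. When the observations are matrices or tensors, one can save many parameters by requiring the coefficient arrays to have rank one. \citet{LeeChoi} did this for matrices. \citet{CKT}, henceforth CKT, treated tensors of any order and proposed the simple higher-order power method (sHOPM), which cycles through the factors, refits each by least squares, and rescales it to unit length.

The result that CKT single out as their main convergence result (Theorem~8, in Section~4.3 of the arXiv version) needs no statistical model and no good starting point. It says that the whole sequence of iterates converges. Their proof follows a Lagrangian in the factors, two scales and two multipliers, and bounds its decrease in each kind of variable separately.

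In this paper we follow the correlation itself. A single projection identity controls it, and the assertions about the Lagrangian then come from the chain rule.

\subsection{Main Contributions}

First, we give a short and complete proof of the theorem (Theorem~\ref{thm:main}, proved in Appendices~\ref{app:update} and~\ref{app:main}). The original proof needs a second algorithm and an equivalence between the two (CKT, Proposition~7), three separate descent estimates (CKT, Lemma~14), and an abstract convergence theorem quoted without proof (CKT, Lemma~2). Ours uses one algorithm and one descent estimate, and it derives convergence and the rate directly from the {\L}ojasiewicz inequality.

Second, we resolve an ambiguity in the statement. One multiplier can be evaluated before or after the last update of a sweep, and both choices occur in CKT. The choice has no effect on the algorithm, its limit or its rate. It does decide whether the primary descent condition is true (Proposition~\ref{prop:lag}).

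Finally, the proof tests the sample covariance matrices on rank-one tensors only. It therefore covers samples much smaller than the number of tensor entries. It also applies to the ridge-regularized method (Proposition~\ref{prop:practice}).

\subsection{Related Work}

We know of no proof of the theorem other than that of CKT. The closest work is \citet{Uschmajew}, on the higher-order power method for rank-one approximation, to which sHOPM reduces when both sample covariance matrices are the identity. That proof passes to an equivalent unnormalized least squares iteration, bounds the norms of its factors from both sides, and quotes an abstract convergence theorem. We do without these steps, but we bound the gradient exactly as in its Proposition~10, as CKT also do. Explicit rates in the rank-one approximation setting are due to \citet{HuLi}.

Our other ingredients also have precedents. Maximizing a correlation by alternating normalized projections is classical; see \citet{BreimanFriedman}. For objectives that are linear in each block, an exact formula for the gain of a block update is a familiar tool; a recent instance is in \citet[Section~5.1]{Miao}. Our observation is that such a formula holds for sHOPM in sample space, although the block covariance matrices change at every step, and that it transfers to the unit factors in one line. The passage from descent estimates to convergence and rates is the argument of \citet{AMA} and \citet{AttouchBolte}; see also \citet{SchneiderUschmajew}. We write it out in compressed form and claim no novelty for it.

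\citet{Min} and \citet{Girka} study other algorithms for tensor CCA, with coefficient tensors of higher rank. The latter show that cluster points are fixed points, and obtain convergence of the whole sequence when there are finitely many fixed points. No such finiteness is assumed here.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and recalls the {\L}ojasiewicz inequality. Section~\ref{sec:tcca} describes the algorithm and states the results. Section~\ref{sec:practice} treats small samples and regularization. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multilinear Algebra and Notation}

The data are tensors $\cX_t,\cY_t\in\R^{d_1\times\dots\times d_m}$, $t=1,\dots,n$. All norms are Euclidean, $\circ$ is the outer product, and $\dagger$ is the pseudoinverse. We collect the factors $U_j,V_j\in\R^{d_j}$ in $W=(U_1,V_1,\dots,U_m,V_m)$, and let $\Sp$ be the compact set on which all $2m$ factors have unit length. With $\cU=U_1\circ\dots\circ U_m$ and $\cV=V_1\circ\dots\circ V_m$, the \emph{score vectors} are
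\[
X(W)=n^{-1/2}\big(\ve{\cU}{\cX_t}\big)_{t=1}^n,\qquad
Y(W)=n^{-1/2}\big(\ve{\cV}{\cY_t}\big)_{t=1}^n .
\]
By multilinearity $X=\mX_jU_j$, where the $n\times d_j$ matrix $\mX_j$ depends only on the $U_i$ with $i\ne j$. Likewise $Y=\mY_jV_j$. On the open set $\Omega$ where $X\ne0$ and $Y\ne0$, define the smooth functions
\[
\alpha=1/\|X\|,\quad \beta=1/\|Y\|,\quad P=\alpha X,\quad Q=\beta Y,\quad \rho=\ve{P}{Q}.
\]
Thus $P$ and $Q$ are unit vectors and $\rho$ is the sample correlation.

\subsection{Convergence Analysis via {\L}ojasiewicz Inequality}

The rate in the theorem is expressed through the following classical result.

\begin{lemma}[\citealp{Lojasiewicz}]\label{lem:loj}
If $f$ is real analytic near $Z^*$ and $\nabla f(Z^*)=0$, there are $\theta\in(0,1/2]$ and $c,\delta>0$ such that
\begin{equation}\tag{L}\label{L}
|f(Z)-f(Z^*)|^{1-\theta}\le c\,\|\nabla f(Z)\|\qquad\text{whenever }\|Z-Z^*\|<\delta .
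\end{equation}
\end{lemma}

We call any such $\theta$ a {\L}ojasiewicz exponent of $f$ at $Z^*$. The theorem also refers to three conditions on a sequence $(Z_k)$, known as the primary descent condition, the stationary condition and the small step-size safeguard. They ask that, for some $\sigma,\kappa>0$ and all large $k$,
\begin{gather}
f(Z_k)-f(Z_{k+1})\ge\sigma\,\|\nabla f(Z_k)\|\,\|Z_{k+1}-Z_k\|,\tag{A1}\label{A1}\\
\nabla f(Z_k)=0\ \Longrightarrow\ Z_{k+1}=Z_k,\tag{A2}\label{A2}\\
\|Z_{k+1}-Z_k\|\ge\kappa\,\|\nabla f(Z_k)\|.\tag{A3}\label{A3}
\end{gather}

\section{Tensor Canonical Correlation Analysis}\label{sec:tcca}

\subsection{Higher-order Power Method}

Tensor CCA is the problem of maximizing $\rho$. One \emph{sweep} of sHOPM performs, for $j=1,\dots,m$ in turn, the two updates
\begin{equation}\label{eq:shopm}
U_j\leftarrow\frac{\mX_j^\dagger Y}{\|\mX_j^\dagger Y\|},\qquad
V_j\leftarrow\frac{\mY_j^\dagger X}{\|\mY_j^\dagger X\|},
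\end{equation}
always using the latest values of the other factors. Let $W_k$ be the point reached after $k$ sweeps, and put $\rho_k=\rho(W_k)$. The factors of $W_k$ are the iterates $U_{kj},V_{kj}$ of CKT. We take $W_0\in\Sp$, since positive rescaling of the initial factors changes no later iterate.

CKT state their theorem for the polynomial
\[
\tL(W,\alpha,\beta,\lambda,\mu)=\tfrac12\|\alpha X-\beta Y\|^2+\lambda\big(1-\|\alpha X\|^2\big)+\mu\big(1-\|\beta Y\|^2\big),
\]
in which the four scalars are free variables. Along the iteration the scales normalize the scores, and $1-2\lambda$ and $1-2\mu$ record the correlation. The state after $k$ sweeps is therefore $Z_k=Z(W_k)$, where
\begin{equation}\label{eq:lift}
Z(W)=\Big(W,\ \alpha(W),\ \beta(W),\ \frac{1-\rho(W)}2,\ \frac{1-\rho(W)}2\Big).
\end{equation}
This value of $\lambda$ is the one CKT use when verifying \eqref{A3} in their Appendix~A.6. Their Proposition~6 instead evaluates $\lambda$ just before the update of $V_m$. We write $\hat Z_k$ for the state with that lagged entry. The scalars never enter \eqref{eq:shopm}, so the factors are the same in both cases.

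\subsection{Convergence Analysis}

\begin{assumption}\label{ass}
We have $\rho_0>0$, and there are constants $0<\sigma_l\le\sigma_u$ such that
\begin{equation}\label{eq:bounds}
\|X(W)\|^2,\ \|Y(W)\|^2\in[\sigma_l,\sigma_u]\qquad\text{for all }W\in\Sp .
\end{equation}
\end{assumption}

The hypothesis of CKT requires $\rho_0>0$ and positive definiteness of $\frac1n\sum_t\vect(\cX_t)\vect(\cX_t)^\top$ and of its analogue for $\cY$. It implies Assumption~\ref{ass}, because $\|X(W)\|^2$ is the quadratic form of this matrix at the unit vector $\vect(\cU)$, and similarly for $Y$.

The next proposition contains all that we need to know about the algorithm. It is proved in Appendix~\ref{app:update}.

\begin{proposition}\label{prop:update}
Assume \eqref{eq:bounds}, and let $W\in\Sp$ have $\rho(W)>0$. Then the update of any one factor is well defined. If $W^+$ is its result and $\nabla_\bullet$ is the gradient in that factor, then
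\begin{enumerate}
\item[(a)] $\rho(W^+)-\rho(W)\ge\dfrac{\sigma_l}{2\sigma_u}\,\rho(W)\,\|W^+-W\|^2$;
\item[(b)] $\nabla_\bullet\rho(W^+)=0$, and $\nabla_\bullet\rho(W)=0$ implies $W^+=W$.
\end{enumerate}
\end{proposition}

It matters that progress is measured by the correlation. The proof of Lemma~14 in CKT uses the claim that an update increases $U_j^\top\mX_j^\top Y$. That claim fails when $U_j$ is a positive multiple of $\mX_j^\top Y$ and is not an eigenvector of $\mX_j^\top\mX_j$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, sHOPM is well defined, and $(Z_k)$ satisfies \eqref{A1}, \eqref{A2} and \eqref{A3} with $f=\tL$ for every $k\ge0$. The iterates $W_k$ converge to a stationary point $W^*\in\Sp$ of $\rho$, and $Z^*=Z(W^*)$ is a stationary point of $\tL$. If $\theta$ is a {\L}ojasiewicz exponent of $\tL$ at $Z^*$, then
\begin{equation}\label{eq:rate}
\|W_k-W^*\|\le\|Z_k-Z^*\|=
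\begin{cases}
O(e^{-\omega k})\ \text{for some }\omega>0,&\theta=1/2,\\
O(k^{-\theta/(1-2\theta)}),&\theta<1/2 .
\end{cases}
\end{equation}
The same rate holds for $Z(W')$, where $W'$ is any point visited during sweep $k$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\theta<1/2$ the rate is the one in \citet{SchneiderUschmajew}, and it implies the rate $O(k^{-\theta})$ stated by CKT. The last sentence of the theorem covers every scale and multiplier computed within a sweep, under either convention.

It remains to say which descent conditions hold for the lagged state. The answer is proved in Appendix~\ref{app:lag}, and the proof of Theorem~\ref{thm:main} does not use it.

\begin{proposition}\label{prop:lag}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, $\hat Z_k\to Z^*$ at the rate \eqref{eq:rate}. The sequence $(\hat Z_k)$ satisfies \eqref{A2} and \eqref{A3}, and it satisfies \eqref{A1} with the left side replaced by $\tL(\hat Z_{k-1})-\tL(\hat Z_{k+1})$.
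\item[(b)] There are data and a starting point satisfying the hypothesis of CKT for which $(\hat Z_k)$ violates \eqref{A1} itself.
\end{enumerate}
\end{proposition}

Of the two conventions, then, only \eqref{eq:lift} makes every assertion of the original theorem true.

\section{Practical considerations}\label{sec:practice}

Positive definite sample covariance matrices require $n\ge d_1\cdots d_m$, which is often unrealistic for tensor data. Assumption~\ref{ass} asks for much less, and the ridge option in Algorithm~1 of CKT removes the condition on the data entirely. See Appendix~\ref{app:practice} for the proof.

\begin{proposition}\label{prop:practice}
\begin{enumerate}
\item[(a)] If $n>\sum_j(d_j-1)$, then for Lebesgue-almost every data set, \eqref{eq:bounds} holds with some $0<\sigma_l\le\sigma_u$.
\item[(b)] Let $\tau_x,\tau_y>0$. In \eqref{eq:shopm}, replace $\mX_j^\dagger$ by $(\mX_j^\top\mX_j+\tau_x\mI)^{-1}\mX_j^\top$ and $\mY_j^\dagger$ by $(\mY_j^\top\mY_j+\tau_y\mI)^{-1}\mY_j^\top$. For any data and any $W_0\in\Sp$ with $\ve{X(W_0)}{Y(W_0)}>0$, the iterates converge to a stationary point of
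\[
\ve{X}{Y}\big(\|X\|^2+\tau_x\|\cU\|^2\big)^{-1/2}\big(\|Y\|^2+\tau_y\|\cV\|^2\big)^{-1/2}.
\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

The convergence of sHOPM rests on one geometric fact: an update replaces one score vector by the normalized projection of the other onto a subspace containing the first. The scales and multipliers need no estimates of their own, because they are smooth functions of the factors. As in CKT, the limit is a stationary point and need not be a global maximum. Their model-based guarantees and their bound for inexact updates are separate results, which we have not revisited.

\appendix

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:update}}\label{app:update}

By symmetry we may suppose that the factor is $U_j$. The update leaves $\mX_j$ and $Q$ unchanged, and we mark new values with a plus sign. Let $\mPi=\mX_j\mX_j^\dagger$ be the orthogonal projection onto the range of $\mX_j$. This range contains $P$, so $\ve{P}{\mPi Q}=\rho>0$. Hence $\mPi Q\ne0$, the update is well defined, and
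\[
P^+=\mPi Q/\|\mPi Q\|,\qquad \rho^+=\ve{P^+}{Q}=\|\mPi Q\| .
\]
Thus $\mPi Q=\rho^+P^+$ and $\rho=\rho^+\ve{P}{P^+}$. As $P$ and $P^+$ are unit vectors,
\begin{equation}\label{eq:identity}
\rho^+-\rho=\tfrac12\,\rho^+\,\|P^+-P\|^2 .
\end{equation}
In particular $\rho^+\ge\rho$. By \eqref{eq:bounds} we have $\alpha\alpha^+\ge1/\sigma_u$, and $\|\mX_jH\|^2\ge\sigma_l\|H\|^2$ for every $H\in\R^{d_j}$. Since $P^+-P=\mX_j(\alpha^+U_j^+-\alpha U_j)$ with $U_j,U_j^+$ of unit length,
\begin{equation}\label{eq:transfer}
\|P^+-P\|^2\ge\sigma_l\Big[(\alpha^+-\alpha)^2+\alpha\alpha^+\|U_j^+-U_j\|^2\Big]\ge\frac{\sigma_l}{\sigma_u}\|W^+-W\|^2 .
\end{equation}
Together, \eqref{eq:identity} and \eqref{eq:transfer} give (a).

For (b), the gradient $\nabla_{U_j}\rho=\alpha\mX_j^\top(Q-\rho P)$ vanishes exactly when $\mPi Q=\rho P$. We have just seen that this holds at $W^+$. If it holds at $W$, then $P^+=P$, and $W^+=W$ by \eqref{eq:transfer}. \qed

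\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The maps $\nabla\rho$ and $Z(\cdot)$ are smooth on $\Omega$, so they have a common Lipschitz constant $\ell>0$ on the compact set $\Sp\subset\Omega$.

\paragraph{One sweep.}
By Proposition~\ref{prop:update}(a) and induction, all updates are well defined and the correlation never decreases. A sweep updates each factor once, so the squared lengths of its $2m$ steps add up to $\|W_{k+1}-W_k\|^2$. By Proposition~\ref{prop:update}(b), each of the $2m$ blocks of $\nabla\rho$ vanishes at some point of the sweep, and every such point is within $\|W_{k+1}-W_k\|$ of $W_k$. Therefore
\begin{equation}\label{eq:sweep}
\begin{aligned}
\rho_{k+1}-\rho_k&\ge\frac{\sigma_l\rho_0}{2\sigma_u}\,\|W_{k+1}-W_k\|^2,\\
\|\nabla\rho(W_k)\|&\le\ell\sqrt{2m}\,\|W_{k+1}-W_k\| .
\end{aligned}
\end{equation}

\paragraph{The three conditions.}
At any point with $\alpha=\alpha(W)$ and $\beta=\beta(W)$ we have
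\begin{equation}\label{eq:partials}
\tL=1-\rho,\qquad \partial_\lambda\tL=0,\qquad \alpha\,\partial_\alpha\tL=1-\rho-2\lambda,
\end{equation}
and likewise for $\mu$ and $\beta$. All four scalar derivatives thus vanish at $Z(W)$. Differentiating the identity $\tL(Z(W))=1-\rho(W)$ on $\Omega$ now gives
\begin{equation}\label{eq:chain}
\nabla\tL(Z(W))=(-\nabla\rho(W),0,0,0,0).
\end{equation}
The step length $s_k=\|Z_{k+1}-Z_k\|$ lies between $\|W_{k+1}-W_k\|$ and $\ell\|W_{k+1}-W_k\|$. With $a=\sigma_l\rho_0/(2\sigma_u\ell^2)$ and $b=\ell\sqrt{2m}$, \eqref{eq:sweep} yields
\begin{equation}\label{eq:two}
\tL(Z_k)-\tL(Z_{k+1})\ge a s_k^2,\qquad \|\nabla\tL(Z_k)\|\le b s_k .
\end{equation}
This proves \eqref{A1} with $\sigma=a/b$ and \eqref{A3} with $\kappa=1/b$. If $\nabla\tL(Z_k)=0$, then $\nabla\rho(W_k)=0$, and by Proposition~\ref{prop:update}(b) no update moves $W_k$. This proves \eqref{A2}.

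\paragraph{Convergence.}
Let $W^*\in\Sp$ be a cluster point of $(W_k)$, and put $Z^*=Z(W^*)$. The gaps $r_k=\tL(Z_k)-\tL(Z^*)$ decrease to $0$. By \eqref{eq:two}, $s_k\to0$ and $\nabla\tL(Z^*)=0$, so $\nabla\rho(W^*)=0$ by \eqref{eq:chain}. If some $r_k$ is $0$, the sequence is constant from then on and we are done. Suppose therefore that all $r_k>0$.

Let $\theta,c,\delta$ be any constants for which \eqref{L} holds for $\tL$ at $Z^*$, and set $\gamma=bc/(a\theta)$. Whenever $\|Z_k-Z^*\|<\delta$, inequalities \eqref{L} and \eqref{eq:two} and the concavity of $r\mapsto r^\theta$ give
\begin{equation}\label{eq:length}
r_k^{1-\theta}\le bc\,s_k,\qquad
r_k^\theta-r_{k+1}^\theta\ge\theta r_k^{\theta-1}\,a s_k^2\ge s_k/\gamma .
\end{equation}
Consider $h_k=\|Z_k-Z^*\|+\gamma r_k^\theta$. By \eqref{eq:length} and the triangle inequality, $h_k<\delta$ implies $h_{k+1}\le h_k$. A subsequence of $(h_k)$ tends to $0$, so the whole sequence does. Hence $Z_k\to Z^*$.

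\paragraph{Rate.}
Now \eqref{eq:length} holds for all large $k$. Summing its second part, and inserting its first part in \eqref{eq:two}, we obtain
\[
\|Z_k-Z^*\|\le\sum_{i\ge k}s_i\le\gamma r_k^\theta,\qquad
r_k-r_{k+1}\ge\eta\,r_k^{1+\nu},
\]
where $\eta=a/(bc)^2$ and $\nu=1-2\theta$. If $\nu=0$, then $r_{k+1}\le e^{-\eta}r_k$. If $\nu>0$, the convexity of $r\mapsto r^{-\nu}$ gives
\[
r_{k+1}^{-\nu}-r_k^{-\nu}\ge\nu r_k^{-1-\nu}(r_k-r_{k+1})\ge\nu\eta,
\]
so $r_k=O(k^{-1/\nu})$. In both cases \eqref{eq:rate} follows. Finally, each factor of a point $W'$ visited during sweep $k$ comes from $W_{k-1}$ or $W_k$, so $\|Z(W')-Z^*\|\le\ell\big(\|W_{k-1}-W^*\|+\|W_k-W^*\|\big)$. \qed

\subsection{Proof of Proposition~\ref{prop:lag}}\label{app:lag}

For $k\ge1$, let $W_k^-$ be the point just before the last update of sweep $k$. The state $\hat Z_k$ has $\hat\lambda_k=(1-\rho(W_k^-))/2$ where $Z_k$ has $\lambda_k=(1-\rho_k)/2$. As the correlation never decreases, $\lambda_{k-1}\ge\hat\lambda_k\ge\lambda_k\ge\hat\lambda_{k+1}$. Put $e_k=\hat\lambda_k-\lambda_k=\|\hat Z_k-Z_k\|$ and $\hat s_k=\|\hat Z_{k+1}-\hat Z_k\|$. This ordering and \eqref{eq:partials} give
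\begin{equation}\label{eq:lag}
\hat s_k\ge e_k,\qquad \tL(\hat Z_k)=1-\rho_k,\qquad \partial_\alpha\tL(\hat Z_k)=-2e_k/\alpha(W_k).
\end{equation}

\paragraph{Part (a).}
The rate follows from the last sentence of Theorem~\ref{thm:main}. If $\nabla\tL(\hat Z_k)=0$, then $\hat Z_k=Z_k$ by \eqref{eq:lag}. No update then moves $W_k$, so $\hat Z_{k+1}=\hat Z_k$, which is \eqref{A2}. Let $\ell'$ be a Lipschitz constant of $\nabla\tL$ on a ball containing all $Z_k$ and $\hat Z_k$. By \eqref{eq:chain}, \eqref{eq:sweep} and \eqref{eq:lag},
\[
\|\nabla\tL(\hat Z_k)\|\le b\|W_{k+1}-W_k\|+\ell'e_k\le(b+\ell')\,\hat s_k,
\]
which is \eqref{A3}. Since $0\le\lambda_{k-1}-\lambda_{k+1}\le1$, we also have
\[
\hat s_k^2\le s_k^2+(\lambda_{k-1}-\lambda_{k+1})^2\le(a^{-1}+1)(\rho_{k+1}-\rho_{k-1}).
\]
The last two displays give the modified \eqref{A1}.

\paragraph{Part (b).}
Let $m=d_1=d_2=2$ and $n=7$. Writing $\cU=(u_{ij})$ and $\cV=(v_{ij})$, choose the data so that
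\begin{align*}
X&=(u_{11},\,0,\,0,\,0,\,2u_{21},\,2u_{12},\,2u_{22}),\\
Y&=(v_{11}+v_{22},\,v_{21},\,v_{12},\,v_{22},\,0,\,0,\,0).
\end{align*}
Both linear maps are injective on $\R^{2\times2}$, and neither is a multiple of an isometry. Each sample covariance matrix thus has $0<\sigma_{\min}<\sigma_{\max}$, as CKT require.

Suppose that $U_1=U_2=(1,0)$ and that $V_1,V_2$ are positive multiples of $(1,x),(1,y)$ with $x,y>0$. Then $X$ is the first coordinate vector, $\alpha=1$, and $Y$ is a positive multiple of $(1+xy,x,y,xy,0,0,0)$. Hence
\[
\rho=\Big(1+\frac{x^2+y^2+x^2y^2}{(1+xy)^2}\Big)^{-1/2}>0,
\]
and $1-\rho\sim(x^2+y^2)/2$ as $(x,y)\to0$. The last three entries of $Y$ vanish, so the updates leave $U_1$ and $U_2$ fixed. The update of $V_1$ is a positive multiple of
\[
\begin{pmatrix}1+y^2&y\\ y&1+2y^2\end{pmatrix}^{-1}\begin{pmatrix}1\\ y\end{pmatrix},
\qquad\text{hence of}\qquad\begin{pmatrix}1+y^2\\ y^3\end{pmatrix},
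\]
and the update of $V_2$ is symmetric. The iteration is therefore $x_k=\phi(y_{k-1})$, $y_k=\phi(x_k)$, with $\phi(y)=y^3/(1+y^2)$.

Start from $x_0=y_0=1$. Since $0<\phi(y)\le y/2$ on $(0,1]$, the numbers $\epsilon_k=y_{k-1}$ are positive and tend to $0$, with $x_k\sim\epsilon_k^3$ and $y_k\sim\epsilon_k^9$. Thus $1-\rho(W_k^-)\sim\epsilon_k^2/2$ and $1-\rho_k\sim\epsilon_k^6/2$, so $e_k\sim\epsilon_k^2/4$. By \eqref{eq:lag},
\[
\frac{\tL(\hat Z_k)-\tL(\hat Z_{k+1})}{\|\nabla\tL(\hat Z_k)\|\,\hat s_k}\le\frac{1-\rho_k}{2e_k^2}\sim4\epsilon_k^2\longrightarrow0 .
\]
Hence \eqref{A1} fails for every $\sigma>0$. \qed

\subsection{Proof of Proposition~\ref{prop:practice}}\label{app:practice}

(a) Let $d=d_1\cdots d_m$. For fixed unit factors $U_1,\dots,U_m$, the equation $X=0$ imposes $n$ independent linear conditions on $(\cX_t)_{t=1}^n\in\R^{nd}$. The pairs of factors and data with $X=0$ therefore form a smooth manifold of dimension $\sum_j(d_j-1)+nd-n<nd$. Its projection to $\R^{nd}$ has measure zero. For all other data, $\|X\|^2$ is positive and continuous on the compact set $\Sp$. The same argument applies to $Y$.

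(b) The vectors
\[
X'=\big(X,\ \sqrt{\tau_x}\vect(\cU),\ 0\big),\qquad Y'=\big(Y,\ 0,\ \sqrt{\tau_y}\vect(\cV)\big)
\]
are the scores of a data set with $n+2d$ observations. This data set satisfies Assumption~\ref{ass} with $\sigma_l=\min\{\tau_x,\tau_y\}$, and its correlation is the function in the statement. On $\Sp$ we have $(\mX_j')^\top\mX_j'=\mX_j^\top\mX_j+\tau_x\mI$ and $(\mX_j')^\top Y'=\mX_j^\top Y$, and symmetrically for $\mY_j'$. The ridge iteration is thus sHOPM for the enlarged data, and Theorem~\ref{thm:main} applies. \qed

\end{document}
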